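# Instance-Optimal Discrete Integration by Parity Constraints and Optimization, up to an Additive Logarithm

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

We study the estimation of a sum of nonnegative weights over $\{0,1\}^n$ with an exact black-box MAP oracle. For any fixed accuracy and constant confidence, we give an algorithm that makes $O(\mathrm{OPT}+\log n)$ MAP queries in expectation, all under parity constraints. Here OPT is the cost on the given input of the best bounded-error algorithm tailored to that input, even if that algorithm may optimize over arbitrary subsets. Earlier data-aware algorithms lose a multiplicative logarithm against a weaker benchmark. We determine OPT up to a constant factor for every input, and show that the additive term is necessary. When exact quantiles can be queried, we also obtain a deterministic 3-approximation whose cost is linear in the size of the smallest certificate plus $\log n$.

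## 2. INTRODUCTION

The WISH algorithm [1] approximates $W=\sum_x w(x)$ within a constant factor. It estimates $n+1$ quantiles of the weights, using $\Theta(\log n)$ MAP queries under random parity constraints for each. Han [2] proposed to bisect the range of quantiles and skip intervals that matter little. The result is a 3-approximation from exact quantiles and a 40-approximation from MAP queries. That paper also states an additive $\log n$ regret against an algorithm that knows the shape of the weights. Its argument treats only an interval containing a single drop.

The best general regret bound we know is that of AdaWISH [3]. Let Cert be the fewest exact quantiles that certify a constant-factor approximation. AdaWISH asks for $O(\mathrm{Cert}\cdot\log n)$ quantiles, which amounts to $O(\mathrm{Cert}\cdot\log^2 n)$ MAP queries. Multiplicative logarithms also appear in the adaptive integration of monotone functions [4] and of Lipschitz functions [5]. We show that every bisection algorithm that ends with a certificate must pay such a factor on some inputs (Proposition 2).

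We remove this factor by choosing the split points differently. For fixed approximation factors and constant confidence, our bounds are

$$\text{exact quantile queries}=O(\mathrm{Cert}+\log n), \tag{2.1}$$

$$\text{expected MAP queries}=O(\mathrm{OPT}+\log n). \tag{2.2}$$

The benchmark OPT ranges over all randomized MAP algorithms that are correct on every input, and $\mathrm{OPT}=O(\mathrm{Cert})$. So (2.2) saves both logarithmic factors of the AdaWISH bound, against a stronger benchmark, and it holds for $(1\pm\varepsilon)$-approximation. Both terms of (2.2) are necessary. Unlike the inequality stated in [2], ours has a constant factor in front of the benchmark. We have not optimized the constants, and they are large.

The main new step is a splitting rule that treats the unknown area scale as the hidden number in a search with lies. It uses the weighting method of Rivest et al. [6] and of Littlestone and Warmuth [7]. The closest additive bound we know is due to Gao et al. [8], who find the maximum of $k$ numbers from a universe $U$ with $\Theta(k+\log|U|)$ unary tests. Refining the largest box and then sampling goes back to Novak [9]. Our counting routine is a variant of Knuth's tree-size estimator [10], and our instance lower bound is a block-sensitivity argument [11].

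## 3. PROBLEM DEFINITION AND ASSUMPTIONS

### 3.1 Problem Definition

Let $\Sigma=\{0,1\}^n$ with $n\ge2$, and let $w:\Sigma\to\mathbb R_{\ge0}$. The goal is to estimate

$$W=\sum_{x\in\Sigma}w(x).$$

One query detects $W=0$, so all query bounds assume $W>0$. Logarithms are to base 2.

Rank the elements by decreasing weight, breaking ties lexicographically. Let $C(r)$ be the weight of rank $r$, with $C(r)=0$ for $r>2^n$, and put $C_i=C(2^i)$. Let $G(u)=|\{x:w(x)>u\}|$. We will use three elementary facts:

$$W=\int_0^{C_0}G(u)\,du,\qquad rC(r)\le W,\qquad C(r)\le u\ \Rightarrow\ G(u)<r .$$

### 3.2 Assumption

The function $w$ is accessible only through an oracle. A **MAP query** on $S\subseteq\Sigma$ returns the element of least rank in $S$ and its weight. If $S$ is empty, it reports this, with weight 0. Our algorithm queries only sets defined by parity constraints, and its analysis does not use the tie-breaking rule.

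For $\kappa>1$, call a randomized algorithm **$\kappa$-correct** if, on every input, its output lies in $[W/\kappa,\kappa W]$ with probability at least $2/3$. Let $\mathrm{OPT}_\kappa(w)$ be the infimum of the expected number of queries on $w$, over all $\kappa$-correct algorithms that may query arbitrary subsets. The algorithm in this infimum may depend on all of $w$.

We also consider the idealized model of [2, 3], where an **exact quantile query** at level $i$ returns $C_i$.

## 4. PRELIMINARIES

### 4.1 Proposition 1

A *random cell with $\ell$ constraints* is $V=\{x:Ax=z \bmod 2\}$, where $A\in\{0,1\}^{\ell\times n}$ and $z\in\{0,1\}^\ell$ are uniform and independent. The following is standard [1].

**Proposition 1.** The events $\{x\in V\}$ have probability $2^{-\ell}$ and are pairwise independent.

### 4.2 Certificates

Intervals $[a,b)$ always have integer endpoints. A *unit* interval has $b=a+1$. For a partition of $[0,n)$ into intervals, the areas under the lower and upper bounds are

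$$\mathrm{alb}=C_0+\sum_{[a,b)}C_b(2^b-2^a),\qquad \mathrm{aub}=C_0+\sum_{[a,b)}C_a(2^b-2^a).$$

Then $\mathrm{alb}\le W\le\mathrm{aub}$. For $\kappa\ge2$, let $\mathrm{Cert}_\kappa(w)$ be the least number of endpoints in a partition with $\mathrm{aub}\le\kappa\cdot\mathrm{alb}$. The partition into unit intervals always qualifies.

### 4.3 The covering number

**Definition 1.** Let $k(w)$ be the least $k$ for which there are levels $0=i_0<i_1<\dots<i_k=n+1$ with

$$2^{i_{t+1}}C_{i_t}\le 2W\qquad(0\le t<k). \tag{4.1}$$

Unit steps always satisfy (4.1), so $k(w)\le n+1$. Also,

$$k(w)\le(1+\lceil\log\kappa\rceil)\,\mathrm{Cert}_\kappa(w). \tag{4.2}$$

To see this, note that each interval of a certificate has $2^bC_a\le2\kappa W$. Cut $\lceil\log\kappa\rceil$ unit intervals off its right end, or as many as it has. What remains satisfies (4.1). Finally, append $[n,n+1)$.

### 4.4 Interval costs

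Let $D_0,\dots,D_{m-1}$ be values that can be read one at a time.

**Definition 2.** A *cost* assigns a number $c(a,b)\ge0$ to each interval $[a,b)\subseteq[0,m)$ so that:

1. unit intervals have cost 0;
2. no interval costs more than an interval containing it;
3. $c(a,b)$ can be computed from $a$, $b$ and $D_a$.

For $\theta>0$, let $N(\theta)$ be the least number of intervals in a partition of $[0,m)$ whose costs are all at most $\theta$.

## 5. New Algorithm

If we knew the right threshold $\theta$, we could move from left to right, always taking the longest interval of cost at most $\theta$. Since we do not know it, we keep a weight on every candidate and split according to their median.

Fix a scale $W_0>0$. The *thresholds* are $\theta_i=2^iW_0$ for $i\in\mathbb Z$. Their initial weights are

$$\mu_i=\frac1{(|i|+1)(|i|+2)},\qquad \sum_{i\in\mathbb Z}\mu_i=\frac32 .$$

The initial partition is the single interval $[0,m)$, and $D_0$ is known.

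### 5.1 Pseudo Code

**Procedure Split.**

1. Choose an interval $[a,b)$ of largest cost $H$. If $H=0$, do nothing. Otherwise call the thresholds below $H$ *live*.
2. Let $\theta$ be the smallest live threshold such that the thresholds $\le\theta$ carry at least half of the live weight.
3. Let $p$ be the largest integer with $a<p<b$ and $c(a,p)\le\theta$. Read $D_p$, and replace $[a,b)$ by $[a,p)$ and $[p,b)$.
4. If $c(p,b)\le\theta$, halve the weights of the live thresholds $\ge\theta$. Otherwise halve the weights of the thresholds $\le\theta$.

The integer $p$ exists because $c(a,a+1)=0$. Either choice in step 4 affects at least half of the live weight. The infinite set of thresholds causes no difficulty, since each update acts on a range of indices and sums of $\mu_i$ telescope.

**Algorithm 1 (exact quantiles).** Query $C_0$ and $C_n$. Set $m=n$, $D_j=C_j$ and $W_0=C_0$. Give each non-unit interval the cost $C_a(2^b-2^a)$. Repeat Split until $\mathrm{aub}\le3\,\mathrm{alb}$, and return alb and aub.

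**Procedure Count$(V,u)$.**

1. Make a MAP query on $V$. If the weight returned is at most $u$, return 0.
2. Let $x$ be the element returned. Draw $v\in\{0,1\}^n$ uniformly, and put $V'=\{y\in V: v\cdot(y+x)=1\bmod 2\}$.
3. Return $1+2\,\mathrm{Count}(V',u)$.

**Algorithm 2 (MAP queries).** The parameters are $\varepsilon\in(0,1)$, $\gamma\in(0,1]$ and an optional guess $W_0>0$. Put $\lambda=\lceil4/\gamma\rceil$. Obtain $C_0$ by querying $\Sigma$, and return 0 if $C_0=0$. If no guess is given, set $W_0=C_0$.

*Search.* For $K=32,64,128,\dots$, run the following phase from scratch.

1. Put $s=\lceil(\log K)/\lambda\rceil+2$, $\sigma=2^s$ and $R_j=\sigma^{2j+1}$. Let $m$ be the least positive integer with $R_m\ge2^n$.
2. Set $D_0=C_0$. To read $D_j$ for $j\ge1$, query $4\lambda-1$ independent random cells with $2sj$ constraints each, and take the median weight.
3. Give each non-unit interval the cost $D_aR_b$, and run Split $K$ times.
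4. Let $U_{\rm unit}$ and $U_{\rm long}$ be the sums of $D_aR_b$ over the unit and the non-unit intervals. If $U_{\rm long}\le U_{\rm unit}$, the phase *passes* and the search ends.

*Sampling.* Using the partition of the last phase, define

$$\widehat G(u)=\max\{R_b:\ [a,b)\text{ is in the partition and }D_a>u\}\quad(0\le u<C_0),$$

and put $U=\int_0^{C_0}\widehat G(u)\,du$. Repeat the following $J=\lceil100\sigma^4/\varepsilon^2\rceil$ times, independently.

1. Draw $u$ with density $\widehat G(u)/U$.
2. Draw a random cell $V$ with $\log\widehat G(u)$ constraints, and compute $Z=\mathrm{Count}(V,u)$.

Return $U$ times the average of the values $Z$. If the sampling would exceed $40J$ queries, stop and return 0.

Noise may violate condition 2 of Definition 2 in a phase. Split is still well defined in that case, and the phase still makes at most $4\lambda K$ queries.

## 6. Analysis

### 6.1 The splitting rule

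**Theorem 1.** For every cost and every $i\in\mathbb Z$, all intervals have cost at most $\theta_i$ after $Q$ calls of Split, provided that

$$Q\ \ge\ 5N(\theta_i)+5\log(|i|+2).$$

*Proof.* Write $\tau=\theta_i$ and $N=N(\tau)$. Call an interval *expensive* if its cost exceeds $\tau$. Suppose that an expensive interval remains after $Q$ calls. The largest cost never increases, so $\tau$ was live throughout and every interval that was split was expensive.

Let $P$ be the set of the $N-1$ interior endpoints of a partition attaining $N(\tau)$. Every expensive interval $[a,b)$ has a point of $P$ in $(a,b)$, since otherwise it would lie inside one interval of that partition. Define

$$\Psi=\sum_{\text{current expensive }[a,b)}\bigl(2\,|P\cap(a,b)|-1\bigr).$$

Each term is at least 1. Initially $\Psi=2N-3$, and at the end $\Psi\ge1$. A split never increases $\Psi$. It lowers $\Psi$ by at least 1 if both children are expensive, and also if neither is.

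We claim that $\Psi$ falls by at least 1 whenever the weight of $\tau$ is halved. There are two cases.

* Suppose $c(p,b)\le\theta\le\tau$. Since also $c(a,p)\le\theta$, neither child is expensive.
* Suppose $c(p,b)>\theta\ge\tau$. Then the right child is expensive, and we are done if the left child is too. Otherwise, note that $c(a,p+1)>\theta\ge\tau$. This follows from the maximality of $p$, or from $H>\theta$ when $p+1=b$. Hence $P$ meets $(a,p]$. The only expensive child has lost that point, so $\Psi$ falls by at least 2.

The weight of $\tau$ is therefore halved at most $2N-4$ times. On the other hand, each call multiplies the total live weight by at most $3/4$. So

$$\frac{2^{4-2N}}{(|i|+2)^2}\ \le\ \frac32\Bigl(\frac34\Bigr)^Q .$$

Since $\log(4/3)>2/5$, this gives $Q<5N+5\log(|i|+2)$, a contradiction. ∎

### 6.2 Exact quantiles

**Theorem 2.** Let $h=\log(W/C_0)$, so that $0\le h\le n$. Algorithm 1 returns bounds with $\mathrm{alb}\le W\le\mathrm{aub}\le3\,\mathrm{alb}$. It makes at most $n+1$ exact quantile queries. For every $\kappa\ge2$, the number of queries is also

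$$O\bigl(\mathrm{Cert}_\kappa(w)\log\kappa+\log(h+2)\bigr),$$

with an absolute constant.

*Proof.* A unit interval starting at $a\ge1$ contributes $C_a2^a$ to aub. The interval ending at $a$ contributes at least half as much to alb. The term $C_0$ and a possible unit interval at 0 together contribute at most $2C_0$ to aub. Therefore

$$\mathrm{aub}\le2\,\mathrm{alb}+\sum_{[a,b)}c(a,b).$$

So the algorithm has stopped once the total cost is at most $W/3\le\mathrm{aub}/3$. No level is read twice, which gives the bound $n+1$.

Take a smallest certificate, with $q$ intervals. Let $u_1,\dots,u_q$ be their areas $C_a(2^b-2^a)$, so that $\sum_j u_j\le\kappa W$. For an integer $Q\ge q$, choose the threshold $\theta=\theta_i$ in $(W/(12Q),\,W/(6Q)]$. Then $|i|\le h+\log(12Q)$.

Cutting a unit interval off the right end of an interval at least halves its area. So the $j$-th interval can be divided into at most $1+\lceil\log(1+u_j/\theta)\rceil$ pieces of cost at most $\theta$. By concavity,

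$$N(\theta)\le2q+q\log\Bigl(1+\frac{12\kappa Q}{q}\Bigr)\le q\bigl(6+\log\kappa+\log(Q/q)\bigr).$$

The condition of Theorem 1 thus holds whenever

$$Q\ge5q\bigl(6+\log\kappa+\log(Q/q)\bigr)+5\log(h+2)+5\log\log(12Q).$$

This is true for $Q=\lceil A(q\log\kappa+\log(h+2))\rceil$ with a large absolute constant $A$. After $Q$ calls there are at most $2Q$ intervals, so their total cost is at most $2Q\theta\le W/3$. ∎

### 6.3 Estimate the Total Weight

We turn to Algorithm 2, and write $k=k(w)$ and $h=|\log(W/W_0)|$. Query noise is handled by a grid that becomes coarser as $K$ grows. On this grid a constant number of repetitions suffices for a union bound.

Call a phase *accurate* if every value $D_j$ with $j\ge1$ that it reads satisfies

$$C(R_j)\le D_j\le C(R_{j-1}). \tag{6.1}$$

**Lemma 1.** Conditioned on all earlier phases, phase $K$ is accurate with probability at least $1-1/K$.

**Lemma 2.** Suppose $V$ contains $X$ elements of weight greater than $u\ge 0$. Then $Z=\mathrm{Count}(V,u)$ uses at most $X+1$ queries, and

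$$\mathbb E Z=X,\qquad \mathbb EZ^2=X+\tfrac32X(X-1).$$

Both lemmas are proved in the Appendix.

**Lemma 3.** In an accurate phase:

(a) $G(u)\le\widehat G(u)$ for $0\le u<C_0$, and $W\le U\le U_{\rm unit}+U_{\rm long}$;

(b) if the phase passes, then $U\le4\sigma^4W$;

(c) the phase passes if $K\ge K^*:=10(\lambda+4)k+10\log(h+2)$.

*Proof.* For the analysis, set $D_j=C(R_j)$ at every index $1\le j<m$ that was not read. This does not change the run. Now (6.1) holds for all $1\le j<m$, so $D_0\ge D_1\ge\cdots$ and Definition 2 is satisfied.

(a) Let $[a,b)$ attain the maximum defining $\widehat G(u)$. If $b=m$, then $G(u)\le2^n\le R_b$. Otherwise the next interval has $D_b\le u$. Then $C(R_b)\le u$, so $G(u)<R_b$. Integrating gives $W\le U$. The last inequality follows by integrating $\widehat G(u)\le\sum_{[a,b)}R_b\mathbf 1[D_a>u]$.

(b) Since $\sigma\ge4$, we have $R_j-R_{j-1}\ge\frac{15}{16}R_j$. Summing over disjoint ranges of ranks gives $\sum_{j\ge0}R_jC(R_j)\le\frac{16}{15}W$. By (6.1),

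$$\sum_{j<m}D_jR_j\le\sigma C_0+\sigma^2\sum_{j\ge0}R_jC(R_j)\le2\sigma^2W .$$

Hence $U_{\rm unit}\le2\sigma^4W$. If the phase passes, then $U\le2U_{\rm unit}$ by (a).

(c) Choose the threshold $\theta=\theta_i$ in $(W/(8K),\,W/(4K)]$. We first show that

$$N(\theta)\le(\lambda+4)k. \tag{6.2}$$

Take levels $i_0,\dots,i_k$ as in Definition 1. Label each index $0\le j<m$ by the largest $t<k$ with $2^{i_t}\le\max(1,R_{j-1})$, where $R_{-1}=1/\sigma$. The labels are nondecreasing, so they divide $[0,m)$ into at most $k$ intervals.

Let $[a,b)$ be the interval with label $t$. Then $D_a\le C_{i_t}$, by (6.1) if $a\ge1$ and trivially if $a=0$. Also $R_{b-2}<2^{i_{t+1}}$. This follows from the maximality of the label of $b-1$ when $t+1<k$, and from $R_{b-2}<2^n$ when $t+1=k$. So (4.1) gives

$$D_aR_b=\sigma^4D_aR_{b-2}\le2\sigma^4W.$$

Cut $\lambda+3$ unit intervals off the right end, or as many as there are. Since $\sigma\ge4K^{1/\lambda}$, any remainder has cost at most $2\sigma^{-2\lambda-2}W\le W/(8K)<\theta$. This proves (6.2).

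Next, $|i|\le h+\log(8K)$. Since $K\ge32$,

$$5\log(|i|+2)\le5\log(h+2)+5\log\log(8K)\le5\log(h+2)+K/2 .$$

Together with (6.2), this shows that Theorem 1 applies with $Q=K$ whenever $K\ge K^*$. The final partition has at most $2K$ intervals, so $U_{\rm long}\le2K\theta\le W/2$. By (a), $U_{\rm unit}\ge W/2$, and the phase passes. ∎

**Theorem 3.** For every $w$ and every $W_0>0$, Algorithm 2 outputs a value in $[(1-\varepsilon)W,(1+\varepsilon)W]$ with probability at least $3/4$. Its expected number of MAP queries is

$$O_\gamma\bigl(B+B^\gamma\varepsilon^{-2}\bigr),\qquad B=k(w)+\log\bigl(2+|\log(W/W_0)|\bigr).$$

With the default $W_0=C_0$, we have $B\le k(w)+\log(n+2)$.

*Proof.* **Number of queries.** Let $\bar K$ be the parameter of the last phase. By Lemmas 1 and 3(c), each phase with $K\ge K^*$ passes with conditional probability at least $31/32$. So $\bar K$ is finite almost surely, and

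$$\mathbb E\bar K\le2K^*\sum_{j\ge0}(2/32)^j\le3K^*=O(\lambda B).$$

The search makes at most $1+8\lambda\bar K$ queries. Since $\sigma\le8\bar K^{1/\lambda}$, the sampling makes at most $40J=O(\bar K^\gamma\varepsilon^{-2})$. Jensen's inequality now gives the stated bound.

**Accuracy.** By Lemma 1, the probability that some executed phase is inaccurate is at most $\sum_K1/K=1/16$. Condition on a search in which every phase is accurate, and ignore the query limit for the moment.

Consider one sample, and let $X$ be the number of elements of $V$ with weight greater than $u$. By Proposition 1 and Lemma 3(a),

$$\mathbb E[X\mid u]=\rho(u):=G(u)/\widehat G(u)\le1,\qquad \mathbb E[X(X-1)\mid u]\le\rho(u)^2\le\rho(u).$$

The mean of $\rho(u)$ is $W/U$. Lemmas 2 and 3(b) therefore give

$$\mathbb E[UZ]=W,\qquad \mathbb E[(UZ)^2]\le\tfrac52UW\le10\sigma^4W^2 .$$

By Chebyshev's inequality, the average of $J$ samples has relative error above $\varepsilon$ with probability at most $1/10$.

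Each sample uses at most $1+\mathbb EX\le2$ queries in expectation. So the limit $40J$ is exceeded with probability at most $1/20$. The total failure probability is at most $\frac1{16}+\frac1{10}+\frac1{20}<\frac14$. ∎

As usual, the median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$.

### 6.4 Regret Bound

Throughout this section, fix $\kappa>1$ and put $g=2+\lceil2\log\kappa\rceil$.

**Theorem 4.** For every $w$,

$$\frac{k(w)}{6g}\ \le\ \mathrm{OPT}_\kappa(w)\ \le\ O_\kappa\bigl(k(w)\bigr).$$

Consequently, Algorithm 2 with $\gamma=1$, $\varepsilon=1-1/\kappa$ and the default $W_0$ is $\kappa$-correct, and on every $w$ its expected number of MAP queries is

$$O_\kappa\bigl(\mathrm{OPT}_\kappa(w)+\log n\bigr).$$

*Proof.* **Upper bound.** Run Algorithm 2 with these values of $\gamma$ and $\varepsilon$, but with the total weight of the particular input $w$ built in as $W_0$. By Theorem 3, this algorithm is $\kappa$-correct on all inputs and costs $O_\kappa(k(w))$ on $w$.

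**Lower bound.** Write $k=k(w)$. Set $i_0=0$, and let $i_{t+1}$ be the largest level at most $n+1$ that satisfies (4.1). This sequence increases strictly and needs at least $k$ steps to reach $n+1$. So $i_{k-1}\le n$, and maximality gives

$$2^{i_{t+1}}C_{i_t}>W\qquad(t+1\le k-1). \tag{6.3}$$

For each $t\in\{0,g,2g,\dots\}$ with $t+g\le k-1$, let $I_t$ be the set of elements with ranks in $(2^{i_t},2^{i_{t+g}}]$. These are $\lfloor(k-1)/g\rfloor$ disjoint sets.

Define $w_t=\max(w,C_{i_t}/2)$ on $I_t$, and $w_t=w$ elsewhere. The first $2^{i_{t+g}}$ elements all have $w_t$-weight at least $C_{i_t}/2$. Since $i_{t+g}\ge i_{t+1}+g-1$, inequality (6.3) gives

$$\sum_xw_t(x)\ \ge\ 2^{i_{t+g}-1}C_{i_t}\ >\ 2^{g-2}W\ \ge\ \kappa^2W .$$

So no output is acceptable for both $w$ and $w_t$.

Suppose a query on $S$ under $w$ returns an element $x\notin I_t$. We check that it has the same answer under $w_t$. If the rank of $x$ exceeds $2^{i_{t+g}}$, then $S$ is disjoint from $I_t$. If the rank is at most $2^{i_t}$, then $w(x)\ge C_{i_t}>0$, and $x$ strictly outweighs every element whose weight was raised.

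Now run a $\kappa$-correct algorithm on $w$ and on $w_t$ with the same random bits. The two runs agree until a query under $w$ returns an element of $I_t$. The output lies in $[W/\kappa,\kappa W]$ with probability at least $2/3$ under $w$, and at most $1/3$ under $w_t$. Hence the run on $w$ sees an element of $I_t$ with probability at least $1/3$. Each answer lies in at most one $I_t$, so

$$\mathrm{OPT}_\kappa(w)\ge\tfrac13\lfloor(k-1)/g\rfloor .$$

Comparing $w$ with $2\kappa^2w$ in the same way shows that at least one query is made with probability at least $1/3$. So $\mathrm{OPT}_\kappa(w)\ge1/3$. Combining the two bounds,

$$k\le g\,(3\,\mathrm{OPT}_\kappa(w)+1)\le6g\,\mathrm{OPT}_\kappa(w).$$

The last assertion of the theorem now follows from Theorem 3. ∎

By (4.2), the same algorithm makes $O(\mathrm{Cert}_{\kappa'}(w)+\log n)$ MAP queries in expectation, for any fixed $\kappa>1$ and $\kappa'\ge2$. The additive term cannot be reduced.

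**Theorem 5.** For every $\kappa$-correct algorithm, even one that queries arbitrary subsets, there is an input $w$ with $k(w)\le2$ on which it makes at least $\frac13\log\frac n{3g}$ queries in expectation. On this input $\mathrm{OPT}_\kappa(w)=O_\kappa(1)$.

*Proof.* For $j\in\{0,g,2g,\dots\}$ with $j\le n$, let $w^{(j)}$ be the indicator of the $2^j$ lexicographically first strings. The levels $0$, $j+1$, $n+1$ show that $k(w^{(j)})\le2$. There are $M\ge n/g$ such inputs, and their ranges of acceptable outputs are disjoint.

On all of them, a query on a nonempty set $S$ returns the lexicographically first element of $S$. Only its weight, 0 or 1, depends on $j$.

Suppose the expected number of queries is at most $q$ on each of these inputs. By Markov's inequality, on each of them the algorithm is correct within $3q$ queries with probability at least $1/3$. For fixed random bits, it is a binary decision tree with at most $2^{3q}$ leaves of depth at most $3q$. Each leaf is correct for at most one input. Thus $2^{3q}\ge M/3$. The bound on OPT is Theorem 4. ∎

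Finally, the improvement over [2, 3] requires a different splitting rule, and could not come from a sharper analysis of bisection.

**Proposition 2.** Fix $\kappa\ge2$, and let $n$ be a power of 4. There is an input with $\mathrm{Cert}_2(w)\le2\sqrt n+1$ and the following property. Any algorithm that starts from $[0,n)$, splits intervals only at their midpoints, and ends with $\mathrm{aub}\le\kappa\cdot\mathrm{alb}$ makes at least $(\frac12-o(1))\sqrt n\log n$ exact quantile queries.

On this input, Algorithm 1 makes $O(\sqrt n)$ queries.

## 7. Appendix: Proofs

**Lemma 1.** Fix $1\le j<m$, so that $R_j<2^n$. Let $M$ be the weight returned on a random cell with $2sj$ constraints. Each element lies in the cell with probability $\sigma^{-2j}$.

If $M>C(R_{j-1})$, then the cell contains an element of rank below $R_{j-1}$. This has probability at most $R_{j-1}\sigma^{-2j}=1/\sigma$.

If $M<C(R_j)$, then the cell misses the first $R_j$ elements. By Proposition 1, the number of these in the cell has mean $\sigma$ and variance at most $\sigma$. So this event also has probability at most $1/\sigma$, by Chebyshev's inequality.

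The median violates (6.1) only if at least $2\lambda$ of the $4\lambda-1$ trials err on the same side. The probability of this is at most

$$2\binom{4\lambda-1}{2\lambda}\sigma^{-2\lambda}\le(4/\sigma)^{2\lambda}\le K^{-2}.$$

A phase reads at most $K$ values, each with fresh randomness. A union bound completes the proof. ∎

**Lemma 2.** We use induction on $X$. If $X=0$, one query is made and $Z=0$.

Let $X\ge1$, and let $X'$ be the number of elements of $V'$ with weight greater than $u$. Since $x\notin V'$, we have $X'\le X-1$, which gives the query bound.

For distinct $y,y'\ne x$, the vectors $y+x$ and $y'+x$ are distinct and nonzero, hence linearly independent over $\mathbb F_2$. So the other $X-1$ elements enter $V'$ pairwise independently, each with probability $1/2$. Therefore

$$\mathbb EX'=\frac{X-1}2,\qquad \mathbb E[X'(X'-1)]=\frac{(X-1)(X-2)}4 .$$

Write $Z=1+2Z'$. The induction hypothesis gives $\mathbb EZ=1+2\,\mathbb EX'=X$, and

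$$\mathbb EZ^2=1+8\,\mathbb EX'+6\,\mathbb E[X'(X'-1)]=X+\tfrac32X(X-1).\qquad∎$$

**Proposition 2.** Put $L=\sqrt n$. Let $C(1)=1$, and let $C(r)=2^{-tL}$ for $2^{(t-1)L}<r\le2^{tL}$ and $1\le t\le L$. Then $W=1+L(1-2^{-L})$, which lies in $[L,L+1]$.

The levels $tL$ for $0\le t\le L$, together with $tL+1$ for $0\le t<L$, give $\mathrm{alb}=W$ and $\mathrm{aub}\le W+L\le2W$. Hence $\mathrm{Cert}_2(w)\le2L+1$.

Bisection produces only dyadic intervals. For $0\le t<L$, the final interval $[a,b)$ containing $tL$ therefore starts at a multiple of $L$. It contributes $2^{b-a}-1$ to aub. Since $\mathrm{aub}\le\kappa(L+1)$, its length is $O_\kappa(\log L)$.

So at least $\log L-O_\kappa(\log\log L)$ queries fall strictly inside each of the $L$ blocks $[tL,(t+1)L)$. The total is at least $(1-o(1))L\log L=(\frac12-o(1))\sqrt n\log n$. ∎
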